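# Identification of a distribution from its quantile scale function, with application to QAR-QARCH models

Claude

*Autonomous unpublished manuscript*

## Abstract

In Mwita's QAR-QARCH model, the scale at level θ is the θ-quantile of the check loss about the θ-quantile. We ask whether this scale, as a function of θ, determines the distribution up to a shift among continuous distributions with interval support. It does if the lower tail has a nondecreasing density and an unbounded reversed hazard rate, as for the normal law. For symmetric log-concave laws the answer is complete: the scale curve determines the law if and only if all exponential moments are finite. Thus the Laplace and logistic laws each share their entire scale curve with infinitely many laws of different shape. So does every Student law with fewer than $\phi=(1+\sqrt5)/2$ degrees of freedom. On the other hand, the curves of $X$ and $-X$ together determine every continuous unimodal law with $E|X|^\phi<\infty$.

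## 1 Introduction

Financial returns may have few finite moments, which makes it attractive to measure their volatility by quantiles. Mwita [10] did so with the check loss of Koenker and Bassett [7]. His scale function $\sigma_\theta(\mathbf x)$ is the conditional θ-quantile of the loss about the conditional θ-quantile. At $\theta=1/2$ it is half the median absolute deviation. In a location-scale model with volatility $\sigma(\mathbf x)$ and innovation law $F$ it factorizes as
$$\sigma_\theta(\mathbf x)=\sigma(\mathbf x)\,s_F(\theta).$$
Section 3.5 of [10] removes $s_F(\theta)$ as a nuisance constant. We ask what these constants contain: *does the curve $s_F$ determine $F$ up to a shift?* When it does, the factorization forces the location-scale model.

The corresponding question is understood for some related curves. The *expected* check loss equals $\theta EX-\int_0^\theta F^{-1}$, so differentiation recovers any integrable law up to a shift; see Ogryczak and Ruszczyński [11]. Interquantile differences are also used as conditional scales, for instance by Liu and Luger [9]. Bellini et al. [2, Proposition 2 and Remark 3] show that the interquantile, inter-expected-shortfall and interexpectile curves determine a law within the symmetric laws. Outside that class the interquantile curve does not determine even the normal law. Closest in spirit is Assa et al. [1], who calibrate a distribution to its curve of equivalent Value-at-Risk and expected shortfall levels, and find solutions that oscillate in the logarithm of the level. For the median deviation itself there is a limit theory, see Hall and Welsh [5], but we know of no identification result for $s_F$.

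The difficulty is that $s_F(\theta)$ links three quantiles, two of them at levels that depend on the unknown law. For small θ the link is roughly
$$F^{-1}(2\theta)-F^{-1}(\theta)\approx s_F(\theta)/\theta .$$
This relation does not see a perturbation $H$ with $H(2\theta)=H(\theta)$, and such a perturbation preserves monotonicity only if the tail is heavy enough. Periodic ambiguities are familiar from Choquet and Deny [3], Lau and Rao [8] and the lognormal moment problem in Heyde [6]. We borrow that idea, but use none of their theorems.

The rest of this section fixes notation. Section 2 proves the two identification theorems. Section 3 constructs distinct laws with a common scale curve. Section 4 gives the log-concave classification and the consequences for time series.

### 1.1 Concepts and definitions

Let $\mathcal C$ be the class of distribution functions whose quantile function is continuous and strictly increasing on $(0,1)$. These are the continuous laws with interval support. Let $M_\theta(y,\mu)=(y-\mu)(\theta-\mathbf I_{\{y\le\mu\}})$.

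**Definition 1.1.1** *Let $X\sim F\in\mathcal C$ have quantile function $Q$. The scale curve $s_F(\theta)$, $0<\theta<1$, is the θ-quantile of $M_\theta(X,Q(\theta))$.*

Put $a=s_F(\theta)/\theta$ and $b=s_F(\theta)/(1-\theta)$. Then $s_F(\theta)$ is the unique root of
$$F(Q(\theta)+a)-F(Q(\theta)-b)=\theta, \tag{1.1}$$
and it is positive and continuous in θ.

Throughout, $G\in\mathcal C$ is a second law, with quantile function $R$, and $D=R-Q$. Suppressing the argument θ, write
$$p=F(Q(\theta)-b),\quad u=\theta+p,\qquad t=G(R(\theta)-b),\quad v=\theta+t,\qquad \epsilon=1-\theta .$$
If $s_G(\theta)=s_F(\theta)$, then $0<p,t<\theta$ and $p,t\le\epsilon$. If also $u,v<1$, then
$$Q(p)=Q(\theta)-b,\quad Q(u)=Q(\theta)+a,\qquad R(t)=R(\theta)-b,\quad R(v)=R(\theta)+a. \tag{1.2}$$
The condition $u,v<1$ holds when $\theta\le1/2$, and for all θ when both laws are unbounded above. Conversely, the last two identities in (1.2) imply $s_G(\theta)=s_F(\theta)$.

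Let $\ell(\theta)=\theta Q'(\theta)$, with a one-sided derivative where needed. This is the reciprocal of the reversed hazard rate $f/F$ at $Q(\theta)$. The letters $c,C$ denote positive constants that may change from place to place, and $\asymp$ means that a ratio lies between two such constants.

### 1.2 Comparison of two distributions

**Lemma 1.1** *If (1.2) holds, then*
$$D(t)-D(\theta)=Q(p)-Q(t),\qquad D(v)-D(\theta)=Q(u)-Q(v), \tag{1.3}$$
$$D(v)=(1-r)D(\theta)+rD(t). \tag{1.4}$$
*Here $r$ is the mean slope of $Q$ between $u$ and $v$, divided by its mean slope between $p$ and $t$. If $t=p$, any $r$ may be used.*

**Proof of lemma 1.1:** Subtract the identities in (1.2) and use $u-v=p-t$. □

**Lemma 1.2** *If $s_G=s_F$ on $(0,\theta_1)$ and $D$ is constant near $0$, then $D$ is constant on $(0,\theta_1)$.*

**Proof of lemma 1.2:** Shift $G$ so that the constant is zero. Suppose that $R=Q$ on $(0,\vartheta]$, where $\vartheta<\theta_1$. Then $G=F$ on $(-\infty,Q(\vartheta)]$. By (1.1), they also agree at $Q(\theta)+a(\theta)$ for every $\theta\le\vartheta$. This continuous function of θ is below $Q(\vartheta)$ at $\vartheta/2$ and above it at $\vartheta$. Hence $R=Q$ on an interval extending beyond $\vartheta$. By continuity the agreement extends to $(0,\theta_1)$. □

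## 2 Identification

This section shows that $D$ obeys a maximum principle. Shape conditions are imposed only on $F$. The competitor $G$ is an arbitrary member of $\mathcal C$.

### 2.1 One scale curve

**Lemma 2.1** *Let $\theta_*\le1/6$, let $Q$ be concave on $(0,2\theta_*]$, and let $s_G=s_F$ on $(0,\theta_*]$. For $\theta\le\theta_*$ we may take $0\le r\le1$, and*
$$p\ge\theta(1-\theta),\qquad a\le\ell(\theta),\qquad t>\theta/2. \tag{2.1}$$
*For $z\le\theta_*/4$, the maximum and minimum of $D$ over $[z,\theta_*]$ are both attained in $[z,4z]$.*

**Proof of lemma 2.1:** Concavity gives $r\le1$, $b\ge(\theta-p)Q'(\theta)$ and $a\le pQ'(\theta)$. Together with $(1-\theta)b=\theta a$, these give the first two inequalities in (2.1), and $b\le\ell(\theta)/5$. Since $u(\theta/2)$ and $v(\theta/2)$ are less than θ,
$$R(\theta)-R(\theta/2)>a(\theta/2)\ge p(\theta/2)Q'(\theta)\ge\ell(\theta)/4>b(\theta).$$
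Thus $t>\theta/2$.

By continuity, each $w\in(4z,\theta_*]$ equals $v(\theta)$ for some $\theta\in(w/2,w)$. Then $z<t<\theta<w$, and $D(w)$ lies between $D(t)$ and $D(\theta)$. So $w$ is neither the leftmost maximizer nor the leftmost minimizer. □

**Theorem 2.1** *Let $F,G\in\mathcal C$. Suppose that $Q$ is concave near $0$ and $\liminf_{\theta\to0}\ell(\theta)=0$. If $s_G=s_F$ on $(0,\theta_1)$, where $\theta_1\le1$, then $R-Q$ is constant on $(0,\theta_1)$.*

**Proof of theorem 2.1:** Choose $\theta_*<\theta_1$ as in lemma 2.1. Since $v(\theta)>3\theta/2$, at most four iterations of $v$ take $z$ beyond $4z$. Each starts in $[z,4z]$ and raises $R$ by $a\le4\ell(z)$. Hence $R(4z)-R(z)\le16\ell(z)$. Also $Q(4z)-Q(z)\le3\ell(z)$. As $R$ and $Q$ both increase,
$$\operatorname{osc}_{[z,\theta_*]}D=\operatorname{osc}_{[z,4z]}D\le16\,\ell(z).$$
Let $z\to0$ along a sequence with $\ell(z)\to0$, and apply lemma 1.2. □

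The theorem covers the normal law and every continuous unimodal law that is bounded below. It places no condition on the upper tail.

### 2.2 The scale curves of $X$ and $-X$

Write $\check F$ for the law of $-X$. Put $\ell_-(z)=zQ'(z)$ and $\ell_+(z)=zQ'(1-z)$. The golden ratio enters through the identity $\phi=1+1/\phi$.

**Lemma 2.2** *Suppose that $Q$ is convex near $1$, $\ell_+\ge c$ near $0$, and $E|X|^\phi<\infty$. Then $a\to0$ and $p=o(\epsilon)$ as $\theta\to1$.*

**Proof of lemma 2.2:** The law is unbounded above, and $|Q(z)|+|Q(1-z)|=o(z^{-1/\phi})$. Suppose that $a\ge c$ along a sequence. Then $b\ge c/\epsilon$, so $|Q(p)|\ge c/\epsilon$ and $p=o(\epsilon^\phi)$. By convexity,
$$a\le p\,Q'(1-\epsilon/2)\le4p\,Q(1-\epsilon/4)/\epsilon=o(\epsilon^{\phi-1-1/\phi})=o(1),$$
a contradiction. The second claim follows from $a\ge pQ'(\theta)\ge cp/\epsilon$. □

**Theorem 2.2** *Let $F,G\in\mathcal C$. Suppose that $Q$ is concave near $0$ and convex near $1$, and that $E|X|^\phi<\infty$. If $s_G=s_F$ and $s_{\check G}=s_{\check F}$ on $(0,1)$, then $G$ is a shift of $F$.*

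**Proof of theorem 2.2:** Suppose that $D$ is not constant. Reflection replaces $D(\theta)$ by $-D(1-\theta)$. By theorem 2.1, both $\ell_-$ and $\ell_+$ are bounded away from zero near $0$.

*Step 1: $D$ is bounded.* Let $z$ be small and $w\in[z,3z/2]$. By (1.2), $D(t)\ge D(\theta)-b$ at every level. Therefore (1.4) gives
$$D(v(w))\ge D(w)-b(w).$$
By (2.1) there is $\theta\in(w,2w)$ with $t(\theta)=w$. For this θ,
$$D(v(\theta))\le\max\{D(\theta),D(w)\}\le D(w)+b(\theta).$$
Both $v(w)$ and $v(\theta)$ lie in $[3z/2,\theta_*]$, and $b\le18z^2Q'(z)$ on $[z,3z]$. Hence
$$\sup_{[z,\theta_*]}|D|\le\sup_{[3z/2,\theta_*]}|D|+18z^2Q'(z).$$
The last term is summable over $z=(2/3)^k$, because $E|X|<\infty$ implies $\int_0^{\theta_*}\theta Q'(\theta)d\theta<\infty$. Reflection treats the upper end.

Let $m_-,M_-$ be the lower and upper limits of $D$ at $0$, and let $m_+,M_+$ be those at $1$. Lemmas 2.1 and 1.2 and their reflections give $m_\pm<M_\pm$. They also give, with $W(z)=[1-4z,1-z]$,
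$$\min_{W(z)}D\to m_+,\qquad\max_{W(z)}D\to M_+\qquad(z\to0). \tag{2.2}$$
Both laws are unbounded above, so (1.2) holds at all levels. Near $\theta=1$ we have $c|\log(p/t)|\le|Q(p)-Q(t)|\le C$. Thus $t\asymp p=o(\epsilon)$.

Call a sequence $\theta_{n+1}=v(\theta_n)$ an *orbit*. It increases to $1$, and
$$D(\theta_{n+1})-a(\theta_n)\le D\le D(\theta_n)+a(\theta_n)\quad\text{on }[\theta_n,\theta_{n+1}]. \tag{2.3}$$

*Step 2: $M_+\le M_-$ and $m_+\le m_-$.* Fix $\eta>0$. Near $\theta=1$ we have $a\le\eta$ and $D(t)\le M_-+\eta$. If $D(\theta)\ge D(t)$, then $D(v)\le D(\theta)$ by (1.4). Otherwise $D(v)\le M_-+2\eta$ by (2.3).

Start an orbit near $1$ at a point where $D\le m_++\eta$. Then (2.3) gives $M_+\le\max(m_+,M_-)+3\eta$. Since η is arbitrary and $m_+<M_+$, we obtain $M_+\le M_-$. The reflected statement is $m_+\le m_-$.

*Step 3: contradiction.* In each small interval $(0,z]$, choose a point where $\min(\ell_-,\ell_+)$ is at most twice its infimum over that interval. After reflecting if necessary, we obtain $z_k\to0$ with
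$$\ell_+(z_k)\le2\inf_{(0,z_k]}\ell_- .$$
For $\theta\in[1-32z_k,1-2z_k]$ and large $k$ we have $p,t\le z_k$ and $u,v\le1-z_k$. Therefore
$$0\le r\le2\max(p,t)/z_k\le Ct/z_k=o(1).$$
Start an orbit at a maximizer of $D$ on $W(8z_k)$, and stop when it passes $1-2z_k$. Its steps $t$ sum to at most $32z_k$. So $\prod(1-r)\ge c_0>0$ along the orbit, with $c_0$ independent of $k$.

By step 2, $D(t)\ge m_+-o(1)$ along the orbit. Iterating (1.4) and using (2.3), we get
$$\min_{W(2z_k)}D\ge m_++c_0(M_+-m_+)-o(1).$$
This contradicts (2.2). □

## 3 Distributions with a common scale curve

This section constructs competitors by solving (1.2) from left to right. The main task is to keep the solution increasing all the way to level $1$.

**Conditions 3.0.1**

*(N1) $F$ has a positive, even, locally Lipschitz density $f$ that is nonincreasing on $[0,\infty)$.*

*(N2) Near $0$, the function $\ell$ is monotone and bounded away from zero, and $|\theta Q''|\le CQ'$ a.e.*

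All Student laws satisfy these conditions. So does every even log-concave density $f=e^{-V}$ with bounded hazard rate $\chi=f/(1-F)$. Indeed, $V'$ and χ then increase to the same finite limit, $\ell(\theta)=1/\chi(-Q(\theta))$, and
$$\theta^2Q''(\theta)=\ell(\theta)^2V'(Q(\theta)). \tag{3.1}$$

A *profile* is a smooth function $H:(0,\infty)\to[0,1]$ that vanishes near $1$, has maximum $1$, and satisfies $H(2\theta)=H(\theta)$.

**Theorem 3.1** *Assume (N1) and (N2), and let $H$ be a profile.*

*(a) For each $\theta_1<1$ and all sufficiently small $\delta>0$, there is $G\in\mathcal C$ with $s_G=s_F$ on $(0,\theta_1]$ and*
$$\sup|D|\le C\delta,\qquad D(\theta)=\delta H(\theta)+O(\delta\theta)\quad(\theta\to0). \tag{3.2}$$

*(b) If $F$ is a Student law with $0<\nu<\phi$ degrees of freedom, the same holds with $s_G=s_F$ on all of $(0,1)$.*

*(c) The conclusion of (b) also holds if $f$ is log-concave.*

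By (3.2), these laws are not shifts of $F$, and different functions $\delta H$ give laws that are not shifts of one another. Below, constants may depend on $F$, $H$ and $\theta_1$, but not on δ.

### 3.1 Levels bounded away from one

By (1.2), $\theta Q(u)+\epsilon Q(p)=Q(\theta)$. The implicit function theorem shows that $p,a,b$ have locally Lipschitz derivatives, and that
$$[\theta Q'(u)+\epsilon Q'(p)]\,p'=Q'(\theta)-\theta Q'(u)-(a+b). \tag{3.3}$$

**Lemma 3.1** *Under (N1), $u'>0$ on $(0,1)$.*

**Proof of lemma 3.1:** By (3.3) we must show that $a+b<Q'(\theta)+\epsilon Q'(p)$. Let $m=\min(\theta,\epsilon)$, so $p<m$. The function $Q'$ is symmetric about $1/2$ and nonincreasing on $(0,1/2]$. If $p\ge m^2$, then
$$\theta(a+b)=b\le(m-p)Q'(p)+(\theta-m)Q'(\theta)<\theta\epsilon Q'(p)+\theta Q'(\theta).$$
If $p<m^2$, then $u\le1-p$, and $\epsilon(a+b)=a\le pQ'(p)<\epsilon^2Q'(p)$. □

Suppose that $R$ is known up to level θ. We extend it by the rule
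$$R(t)=R(\theta)-b,\qquad v=\theta+t,\qquad R(v):=R(\theta)+a. \tag{3.4}$$
This extends $R$ from $[\vartheta,v(\vartheta)]$ to the next such interval, provided that $t$ is defined and that $v$ and $R+a$ are strictly increasing. Differentiation gives
$$R'(t)\,t'=Q'(p)p'+D'(\theta),\qquad R'(v)\,v'=Q'(u)u'+D'(\theta), \tag{3.5}$$
and hence
$$R'(v)=\frac{R'(\theta)+a'}{1+(R'(\theta)-b')/R'(t)}. \tag{3.6}$$

**Lemma 3.2** *Assume (N1) and (N2). For $\theta_1<1$ and small δ there is a locally Lipschitz $R$ on $(0,v(\theta_1)]$ that satisfies (3.4) for $\theta\le\theta_1$, the bounds (3.2), and $|D'|\le C\delta Q'$ a.e. If $f$ is log-concave, then $R'$ is locally Lipschitz, and $|\theta R''|\le CR'$ on a neighbourhood of $0$ that does not depend on δ.*

**Proof of lemma 3.2:** By (2.1), (N2) and (3.3), as $\theta\to0$,
$$p=\theta+O(\theta^2),\quad p'=1+O(\theta),\quad b=O(\theta^2Q'(\theta)),\quad b'=O(\theta Q'(\theta)).$$
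Let $\vartheta_0=2^{-j}$ and set $R=Q+\delta H$ on $[p(\vartheta_0),u(\vartheta_0)]$. For large $j$, $H$ vanishes near $[p(\vartheta_0),\vartheta_0]$ and near $u(\vartheta_0)$. So (3.4) initially continues $R$ by $Q$, and the extension has a locally Lipschitz derivative as long as $R',v'>0$. All the estimates below are uniform in $j$.

*Small levels.* Fix a small $\theta_*$ and let $\theta\le\theta_*$. Suppose that $|zD'(z)|\le K$ for $z\le\theta$, with $K$ so small that $|D'|\le Q'/10$. Then $\theta-t=O(\theta^2)$, and (1.3) gives $Q'(\theta)|t-p|=O(K\theta)$. Moreover,
$$t'=\frac{R'(\theta)-b'}{R'(t)}=1+O\Big(\theta+\frac K{\ell(\theta)}\Big),\qquad \tfrac12\le t'\le2 .$$
In particular $t$ stays in the domain of $R$, and $v'>0$.

Put $\rho=Q'(v)/Q'(t)\le1$. From (3.5),
$$v'D'(v)=(1-\rho)D'(\theta)+\rho t'D'(t)+J,$$
where, by (N2),
$$J=Q'(u)-Q'(v)+p'\{Q'(u)-\rho Q'(p)\}=O\big(Q'(\theta)|t-p|/\theta\big)=O(K).$$
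Let $\eta(\theta)=\theta+\operatorname{osc}_{[\theta/2,2\theta]}(1/\ell)$. Since $2\rho=\ell(2\theta)/\ell(\theta)+O(\theta)$,
$$\frac{1-\rho+\rho t'}{1+t'}=\frac12+\frac{(1-2\rho)(1-t')}{2(1+t')}=\frac12+O(\eta(\theta)).$$
As $v\le2\theta$, it follows that $|vD'(v)|\le K(1+C\eta(\theta))$.

The points $\vartheta_{n+1}=v(\vartheta_n)$ grow by factors between $3/2$ and $2$, and $1/\ell$ is bounded and monotone. So the sum of $\sup_{[\vartheta_n,\vartheta_{n+1}]}\eta$ over $\vartheta_n\le\theta_*$ is bounded, and tends to zero with $\theta_*$. For small δ, induction gives $|\theta D'|\le C\delta$ up to $\theta_*$.

By (1.4) and $v=2\theta+O(\theta^2)$, we now have $D(2\theta)-D(\theta)=O(\delta\theta)$. Summing over dyadic levels gives the expansion in (3.2).

*Second derivatives in the log-concave case.* Now $R'\asymp1/\theta$. Add $\operatorname{osc}_{[\theta/2,2\theta]}V'\circ Q$ to η, which preserves its summability. Differentiating (3.3) gives
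$$[\theta Q'(u)+\epsilon Q'(p)]\,p''=Q''(\theta)-Q''(p)p'^2+O(1/\theta).$$
So $\theta p''=O(\eta)$ by (3.1). Differentiating $a=Q(u)-Q(\theta)$ and $b=Q(\theta)-Q(p)$ then shows that $\theta a'$, $\theta b'$, $\theta^2a''$ and $\theta^2b''$ are $O(\eta)$. Write (3.6) as
$$\frac1{R'(v)}=\Big(\frac1{R'(\theta)}+\frac1{R'(t)}\Big)\frac{1-b'/(R'(\theta)+R'(t))}{1+a'/R'(\theta)} .$$
Let $\Lambda=\theta R''/R'$, and suppose that $|\Lambda|\le L$ up to θ. Logarithmic differentiation gives, for some weight $\lambda\in[0,1]$,
$$\frac{\theta v'}v\Lambda(v)=\lambda\Lambda(\theta)+(1-\lambda)\frac{\theta t'}t\Lambda(t)+O(\eta(1+L)).$$
Both $\theta v'/v$ and $\theta t'/t$ are $1+O(\theta(1+L))$. Thus $|\Lambda(v)|\le L+C\eta(1+L)^2$. The initial value of $L$ is bounded, so Λ stays bounded if $\theta_*$ is small enough.

*Intermediate levels.* On a compact interval of levels, $p$ and $u'$ are bounded away from zero, by lemma 3.1. Suppose that $D$ and $D'$ are $O(\delta)$ at the relevant earlier levels. Then $t=p+O(\delta)$, and (3.5) gives $t'=p'+O(\delta)$. So $v'>0$, and $D(v)$ and $D'(v)$ are $O(\delta)$ by (1.3) and (3.5). A bounded number of steps therefore reaches any fixed level beyond $u(\theta_1)$. By (3.6), these steps also preserve local Lipschitz bounds on $R'$.

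Finally let $j\to\infty$ along a subsequence given by the Arzelà–Ascoli theorem. Since $R'\ge Q'/2$, the functions $t$ also converge. Equation (3.4) and all the bounds pass to the limit. □

**Proof of theorem 3.1(a):** Take $R$ from lemma 3.2 and keep $D$ constant beyond $v(\theta_1)$. □

### 3.2 The upper tail of a Student law

For parts (b) and (c) we fix $\theta_1$ close to $1$, then take δ small and continue with (3.4). In both cases we shall see that $p=o(\epsilon)$ and $Q'(\theta)/Q'(p)\to0$. The bound $|D|\le C\delta$, (1.3) and (N2) then give
$$t=p(1+O(\delta)),\qquad r\asymp Q'(\theta)/Q'(p). \tag{3.7}$$
So $v<1$ and $r\le1$, and (1.4) preserves the bound on $D$. Orbits tend to $1$, because $t\asymp p$. **It remains only to show that $v$ and $R+a$ stay strictly increasing.**

**Proof of theorem 3.1(b):** Let $\xi=1/\nu$. As $\theta\to1$,
$$Q\sim C\epsilon^{-\xi},\qquad Q'\sim\xi Q/\epsilon,\qquad Q''\sim(1+\xi)Q'/\epsilon .$$
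If $p\ge c\epsilon$ along a sequence, then $a\ge c\epsilon^{-\xi}$, whereas $a=\epsilon b/\theta=O(\epsilon^{1-\xi})$. Hence $p=o(\epsilon)$. It follows that $a\sim pQ'(\theta)$ and $b\sim|Q(p)|$, and so
$$p\asymp\epsilon^{(2+\xi)/(1+\xi)},\qquad \epsilon^2=o(p),\qquad Q'(p)\sim\xi b/p .$$
The bracket in (3.3) is asymptotic to $(1+\xi)a/p$, and the right side to $-(2+\xi)a/\epsilon$. Since $b'=Q'(\theta)-Q'(p)p'$ and $a=\epsilon b/\theta$,
$$\frac{b'}b\sim\frac{\xi(2+\xi)}{(1+\xi)\epsilon},\qquad \frac{\epsilon a'}a\to\frac{\xi^2+\xi-1}{1+\xi}.$$
The last limit is positive exactly when $\nu<\phi$. In that case $R+a$ increases wherever $R$ does.

Near $R(\theta)-b$, the function $G$ has Lipschitz constant $O(1/Q'(p))$. As $R$ increases, the lower derivative of $v=\theta+G(R(\theta)-b)$ is at least
$$1-Cb'/Q'(p)=1-O(p/\epsilon)>0 .\qquad\square$$

### 3.3 Exponential upper tails

For log-concave $f$ the function $a$ decreases to zero, and the preceding argument fails. We shall find that two effects on $R'$ cancel to leading order, and that a term of order $\delta^2$ keeps $R'$ positive.

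Rescale so that $V'$ and χ increase to $1$. Put $x=Q(\theta)$, and denote derivatives in $x$ by dots.

**Lemma 3.3** *As $x\to\infty$, $\dot b\to3$ and $\dot a/a\to-1$, and both functions have bounded variation on a half-line. Moreover,*
$$p=af(x)(1+O(a)),\qquad Q'(\theta)/Q'(p)\asymp a,\qquad p'=O(a),\qquad a/\epsilon\asymp x .$$

**Proof of lemma 3.3:** We have $a\to0$ by lemma 2.2, and $b>2x$ because $p<\epsilon$. By symmetry, $p=1-F(b-x)=F(x+a)-F(x)$. Differentiate this identity and use $\dot a/a=\dot b/b-\chi(x)/\theta$ to get
$$\dot b=\frac{\chi(b-x)+A_1+A_2\chi(x)/\theta}{\chi(b-x)+A_2/b}.$$
Here, with $I(y)=\exp\{-a\int_0^yV'(x+wa)dw\}$,
$$A_1=\frac{f(x)-f(x+a)}p=\frac{\int_0^1V'(x+ya)I(y)dy}{\int_0^1I(y)dy},\qquad A_2=\frac{af(x+a)}p=\frac{I(1)}{\int_0^1I(y)dy}.$$
Both $A_1$ and $A_2$ tend to $1$, which gives the two limits.

Consequently $a$, $b$, $b-x$ and $x+ya$ for $0\le y\le1$ are monotone on a common half-line. The displayed formulas therefore build $\dot b$ and $\dot a/a$ from bounded monotone functions, by operations that preserve bounded variation. The remaining claims follow from $|V'|\le1$, $f(b-x)\asymp p$ and $b\sim3x$. □

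Let $k=D'/Q'$. While $|k(\theta)|\le1/2$, equations (3.5), (3.7) and lemma 3.3 give
$$t'=p'+O(a(\delta+|k(\theta)|)),\qquad a'=O(aQ'(\theta)).$$
Thus $v'>0$ and $R'+a'>0$. So it suffices to keep $|k|\le1/2$.

We also have $Q(v)-Q(u)=O(a\delta)$, and hence $Q'(v)=Q'(u)(1+O(a\delta))$. The second identity in (3.5) yields
$$k(v)=k(\theta)+O\big(a(\delta+|k(\theta)|)\big).$$
Each step raises $x$ by $a(1+O(\delta))$. Iteration gives $|k|\le C\delta e^{C_1x}$ as long as this bound is at most $1/2$. The construction therefore reaches $x_\delta+1$, where $x_\delta=\log(1/\delta)/(2C_1)$, with $|k|\le C\sqrt\delta$.

Every later level lies on an orbit $\theta_{n+1}=v(\theta_n)$ with $x_0=Q(\theta_0)\in[x_\delta,x_\delta+1]$. From now on a subscript $n$ denotes evaluation at the $n$th point of such an orbit. Estimates are uniform over these orbits, as far as they have been constructed. Put
$$\Delta_n=x_{n+1}-x_n,\qquad\kappa=\frac1{tR'(t)},\qquad\alpha=\frac{ta'}a,\qquad\beta=\kappa tb',\qquad\gamma=\kappa a .$$
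Then α, β and γ are $O(a)$, and $\Delta_n=(1+O(a_n))\,t_n/f(x_n)\asymp a_n$.

The quantity κ is $(\log G)'$ evaluated at $R(t)$. By lemma 3.2, $(\log G)'$ is Lipschitz and of order $1$ on a left half-line. Hence
$$\log(t_{n+1}/t_n)=\kappa_n\{a_n-(b_{n+1}-b_n)\}+O(a_n^2). \tag{3.8}$$
Let $\omega_n$ be the sum of the variations of $\dot b$ and $\dot a/a$ on $[x_n,x_{n+1}]$, and let $e_n=a_n(a_n+\omega_n)$. Then
$$\log(a_{n+1}/a_n)=\alpha_n+O(e_n),\qquad\log(t_{n+1}/t_n)=\gamma_n-\beta_n+O(e_n). \tag{3.9}$$
Since $a_n\le a_0e^{-(x_n-x_0)/2}$ and $\sum\omega_n\le C$,
$$\sum_ne_n\,e^{(x_{n+1}-x_0)/4}\le Ca_0. \tag{3.10}$$

**Lemma 3.4** *For $m<n$,*
$$\sum_{i=m}^{n-1}\gamma_i\ge\log(\epsilon_m/\epsilon_n)+c\delta^2(x_n-x_m)-C .$$

**Proof of lemma 3.4:** Put $q_i=a_i/\Delta_i$, $B_i=(b_{i+1}-b_i)/\Delta_i$ and $h_i=\log(p_i/t_i)$. By lemma 3.3, $B_i$ is close to $3$ and $\sum|B_{i+1}-B_i|\le C$. By (1.4) and (3.7),
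$$D_{i+1}-D_i=(q_i-1)\Delta_i,\qquad|q_i-1|\asymp|D(t_i)-D_i|=O(\delta). \tag{3.11}$$
Equation (3.8) can be written as
$$\gamma_i=\frac{q_i}{B_i-q_i}\Big\{\log\frac{p_i}{p_{i+1}}+h_{i+1}-h_i\Big\}+O(a_i^2).$$
Now $q_i=e^{h_i}+O(a_i)$ and $h_{i+1}-h_i=O(a_i)$. So the contribution of $h_{i+1}-h_i$ is
$$\log(B_i-e^{h_i})-\log(B_i-e^{h_{i+1}})+O(a_i^2).$$
Its partial sums are bounded, because $(B_i)$ has bounded variation.

Next, χ increases and $b_i-x_i\ge x_{i+1}$. Therefore
$$\log\frac{p_i}{p_{i+1}}=\int_{b_i-x_i}^{b_{i+1}-x_{i+1}}\chi\ \ge\ \chi(x_{i+1})(B_i-1)\Delta_i .$$
Apply the identity
$$\frac{q(B-1)}{B-q}=1+\frac B{B-1}(q-1)+\frac{B(q-1)^2}{(B-1)(B-q)} .$$
Its first term contributes at least $\int_{x_m}^{x_n}\chi=\log(\epsilon_m/\epsilon_n)$. Its second contributes $O(1)$, by (3.11) and summation by parts. Its third contributes at least $c\sum(q_i-1)^2\Delta_i$.

It remains to bound this last sum from below. By (3.8), $\log t_i$ decreases in small steps comparable to $\Delta_i$. Consider a block of indices, starting at $i_0$, whose length in $x$ lies between $L$ and $L+1$ for a large constant $L$. The indices with $H(t_i)=0$ and those with $H(t_i)\ge2/3$ each carry total weight $\sum\Delta_i\ge c$. By (3.2) and (3.11),
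$$c\delta\le\sum|D(t_i)-D_{i_0}|\Delta_i\le C\sum|q_i-1|\Delta_i ,$$
with both sums taken over the block. The Cauchy–Schwarz inequality gives $\sum(q_i-1)^2\Delta_i\ge c\delta^2$ on each block. Summing over blocks completes the proof. □

**Proof of theorem 3.1(c):** Let $Z=tR'(\theta)/a$ and $\zeta=Z-1$. Since $Z=(1+k)(1+O(\delta+a))$, it suffices to keep $|\zeta_n|\le1/4$. Initially $|\zeta_0|+a_0\le C\delta^{c_1}$ for some $c_1>0$.

While $|\zeta_n|\le1/4$, equations (3.6) and (3.9) give
$$Z_{n+1}=\frac{(1+\gamma_n-\beta_n)(Z_n+\alpha_n)}{(1+\alpha_n)(1+\gamma_nZ_n-\beta_n)}+O(e_n).$$
Expanding,
$$\zeta_{n+1}=(1-\alpha_n-\gamma_n-\gamma_n\zeta_n)\zeta_n+O(e_n). \tag{3.12}$$
By (3.9), lemma 3.4 and $a/\epsilon\asymp x$,
$$\exp\Big\{-\sum_{i=m}^{n-1}(\alpha_i+\gamma_i)\Big\}\le C\,\frac{x_m}{x_n}\,e^{-c\delta^2(x_n-x_m)} .$$

Assume inductively that $|\zeta_i|\le1/4$ for $i<n$ and that $\sum_{i<n}\gamma_i|\zeta_i|\le1$. Iterating (3.12) and using (3.10), we obtain for all $i\le n$
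$$|\zeta_i|\le C\delta^{c_1}\,\frac{x_0}{x_i}\,e^{-c\delta^2(x_i-x_0)} .$$
Since $\gamma_i\asymp\Delta_i$, this implies
$$\sum_{i\le n}\gamma_i|\zeta_i|\le C\delta^{c_1}x_0\Big(1+\int_{x_0}^\infty e^{-c\delta^2(x-x_0)}\frac{dx}x\Big)\le C\delta^{c_1}\log^2(1/\delta).$$
For small δ both inductive assumptions therefore hold at the next index, on every orbit. The construction continues to level $1$. □

## 4 Applications

### 4.1 Symmetric log-concave innovations

**Corollary 4.1** *A symmetric law with a log-concave density is determined in $\mathcal C$, up to a shift, by its scale curve if and only if $Ee^{\lambda X}<\infty$ for all real λ.*

**Proof of corollary 4.1:** A log-concave density has a nondecreasing hazard rate and is unimodal; see Dharmadhikari and Joag-Dev [4]. All exponential moments are finite exactly when the hazard rate is unbounded. In that case $\ell\to0$ by symmetry, and theorem 2.1 applies. Otherwise theorem 3.1(c) applies. □

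By theorem 2.2, the competitors in the second case are necessarily asymmetric.

### 4.2 Scale functions of time series

Let the conditional laws of $Y_n$ given $\mathbf X_n=\mathbf x$ belong to $\mathcal C$, and let $\sigma_\theta(\mathbf x)$ be their scale curves.

**Corollary 4.2** *(i) Let $F$ satisfy the conditions of theorem 2.1, and suppose that $\sigma_\theta(\mathbf x)=\sigma(\mathbf x)s_F(\theta)$ for all θ and $\mathbf x$. Then $Y_n=\mu(\mathbf X_n)+\sigma(\mathbf X_n)e_n$ for some function μ, where $e_n\sim F$ is independent of $\mathbf X_n$.*

*(ii) Let $F$ be the Laplace, logistic or Cauchy law. There is a stationary, geometrically α-mixing Markov chain, with $\mathbf X_n=Y_{n-1}$, for which $\sigma_\theta(\mathbf x)=s_F(\theta)$ for all θ and $\mathbf x$, but which has no location-scale representation with innovations independent of $\mathbf X_n$.*

**Proof of corollary 4.2:** For (i), apply theorem 2.1 to the conditional law of $Y_n/\sigma(\mathbf x)$.

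For (ii), take $G$ from theorem 3.1. Draw $Y_n$ from $F$ if $Y_{n-1}\le0$, and from $G$ otherwise. The signs form a two-state chain with positive transition probabilities, which gives a stationary and geometrically mixing version. A location-scale representation would make $G$ an increasing affine image of $F$. Since $s_G=s_F$, it would be a shift, contrary to (3.2). □

### 4.3 Conclusion

Whether the scale curve identifies a law depends on its tails. Among symmetric log-concave laws, identification fails exactly when some exponential moment is infinite. Adding the curve of $-X$ restores it for all continuous unimodal laws with a finite moment of order φ, and in particular for those with finite variance.

We have not decided whether the single curve on all of $(0,1)$ determines a Student law with $\nu\ge\phi$. For these laws, theorem 3.1(a) shows that no range $(0,\theta_1]$ with $\theta_1<1$ determines even the lower quantiles up to a shift. Theorem 2.2 shows that the two curves suffice when $\nu>\phi$.
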